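# A Tight Analysis of Memory and Experience in Worst-Case Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learner may keep only a table of values, or it may also keep some or all of a model of its environment. We determine how much experience the extra storage saves under the worst-case cost criterion. Consider acyclic problems with $S$ states, two actions, horizon $H$ and smallest positive transition probability $p$. Up to logarithmic factors, a learner with $s$ bits of memory, enough for a table of values, needs

$$\frac Sp\,\max\Big\{1,\ \min\Big\{H,\ \frac{S}{\sqrt s},\ \frac{S}{ps}\Big\}\Big\}$$

randomly started episodes, and this many suffice. The lower bound places no restriction on the update rule, the computation or the choice of actions. It shows that $\hat Q$-learning is optimal, on cyclic problems as well, over a wide range of memory sizes, and that a model can reduce the experience needed by a factor of $\sqrt S$. The proof rests on a new time-space lower bound for computing from random samples: a learner with small memory must attend to a chain of dependent facts in their order of dependence. We derive corresponding results for other risk-sensitive criteria and for finding zero-cost policies under the expected-cost criterion.

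## 1 Introduction

Szepesvári & Littman (1999) proved a single convergence theorem that covers both model-free and model-based reinforcement learning. A principal example of its reach is the worst-case criterion of Heger (1994), whose learning rule is not a form of averaging. For this criterion, Heger's $\hat Q$-learning and learning with an estimated model both converge if every state-action pair is tried infinitely often. Following Moore & Atkeson (1993), Szepesvári and Littman observe that a model trades storage for better use of experience. A convergence theorem cannot give the rate of this exchange. Nor can it say whether a cleverer model-free rule would make the model unnecessary.

This paper answers both questions for the worst-case criterion. As in Strehl *et al.* (2006), we classify a learner by the amount of memory it uses. Section 2 states the resulting trade-off, together with the theorem on computing from random samples that underlies it. Section 3 gives the algorithms, proves the matching lower bound and treats other criteria. Appendix A proves the sampling theorem.

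For expected discounted cost, the comparison between the two kinds of learner goes back to Kearns & Singh (1999). Given a simulator, model-free methods attain the minimax sample complexity of Azar, Munos, & Kappen (2013) except possibly at coarse accuracy (Sidford *et al.* 2018; Jin *et al.* 2024). Separations have been obtained by restricting how the learner may look at states (Sun *et al.* 2019; Pinon, Jungers, & Delvenne 2023) and by comparing particular algorithms (Tu & Recht 2019). These separations do not bound all tabular learners of a given memory size. For the worst-case criterion, Deng, Khan, & Zou (2025) showed that about $1/p$ samples per state-action pair are necessary and sufficient when memory is unlimited. That result corresponds to one endpoint of our trade-off.

### 1.1 Worst-Case Reinforcement Learning

We consider Markov decision processes (MDPs) with states $\{1,\dots,S\}$, actions $\{0,1\}$, transition probabilities $\Pr(y|x,a)$, costs $c(x,a,y)\in[0,1]$ and discount factor $\gamma=1-1/H$. A transition $(x,a,y)$ is *possible* if $\Pr(y|x,a)>0$. Under the worst-case criterion, the optimal Q function is the solution of

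$$Q^*(x,a)=\max_{y:\Pr(y|x,a)>0}\Big(c(x,a,y)+\gamma\min_b Q^*(y,b)\Big), \tag{1}$$

and $v^*(x)=\min_aQ^*(x,a)$. A policy $\pi$ maps states to actions. Its value is the solution of $v^\pi(x)=\max_y\big(c(x,\pi(x),y)+\gamma v^\pi(y)\big)$, where $y$ ranges over the possible successors. The policy is *$\varepsilon$-optimal* if $v^\pi\le v^*+\varepsilon$ at every state.

Let $\mathcal M(S,H,p)$ be the class of these MDPs in which every possible transition has probability at least $p$. Some such bound is needed, since one unseen transition can determine the value. We call an MDP *acyclic* if $y\le x$ for every possible transition, so self-loops are allowed. Finite-horizon problems, with the time step included in the state, are acyclic.

Equation (1) depends only on which transitions are possible. A learner that records them is finished once it has seen each of them. In contrast, $\hat Q$-learning starts from $Q=0$ and, on seeing $(x,a,y)$, sets

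$$Q(x,a)\leftarrow\max\Big\{Q(x,a),\ c(x,a,y)+\gamma\min_bQ(y,b)\Big\}. \tag{2}$$

If the value of $y$ later changes, this rule has to wait for the same transition to occur again. We will show that every learner with small memory has to wait in this way.

## 2 The Trade-Off Theorem

### 2.1 Definitions and Theorem

**Definition 1** *An $s$-bit learner runs a fixed number of episodes and then outputs a policy. Each episode begins in an independent, uniformly random state. The learner chooses actions, observes the resulting states and costs, and ends the episode when it wishes. It knows the parameters of the problem class and the index of the episode. Within an episode it may randomize, compute and store without limit. Only $s$ bits are carried from one episode to the next.*

Our main result is the following.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $S\ge8$, $H\ge4$, $0<p\le1/2$ and $0<\varepsilon<H/2$. Put $\Lambda=\log_2(SH^2/(p\varepsilon))$, let $s\ge CS\Lambda$, and define*

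$$\Phi=\max\Big\{1,\ \min\Big\{H,\ \frac S{\sqrt s},\ \frac S{ps}\Big\}\Big\}.$$

*Let $N$ be the least number of episodes in which some $s$-bit learner finds an $\varepsilon$-optimal policy, with probability at least $2/3$, in every acyclic MDP of $\mathcal M(S,H,p)$. Then*

$$\frac{1}{(\log_2S)^{C}}\cdot\frac{S\,\Phi}{p}\ \le\ N\ \le\ C\Lambda^2\cdot\frac{S\,\Phi}{p}. \tag{3}$$

*If $s\le\min\{S^2/H^2,\ S/(pH)\}$, then $\Phi=H$, the bounds (3) also hold for the whole class $\mathcal M(S,H,p)$, and $\hat Q$-learning attains the upper bound.*

The algorithms use only one transition from each episode, whereas the lower bound allows episodes of any length. The assumption on $s$ says only that a Q table fits in memory.

The theorem describes three regimes, each up to logarithmic factors.

1. Below $\min\{S^2/H^2,\,S/(pH)\}$ bits, memory beyond the Q table is of no use. This holds whether it is spent on traces, on a replay buffer, on a compressed model or on anything else.
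2. Beyond that point, the experience needed falls as $s^{-1/2}$ while $s<1/p^2$, and as $s^{-1}$ afterwards.
3. The decrease stops at $S\min\{S,1/p\}$ bits, which is the size of the model.

For example, if $H=1/p=\sqrt S$, then about $S^{3/2}$ episodes suffice with a model, and about $S^2$ are needed with memory the size of a Q table. More generally, for $0<\delta<1$, a memory of $S^{2-\delta}$ bits loses a factor of $S^{\delta/2}$ when $H=S^{\delta/2}$ and $p=S^{\delta/2-1}$.

### 2.2 Lookup Networks

The lower bound comes from a problem that does not mention MDPs. In it, the place to look in one table is determined by what was found in earlier tables.

**Definition 3** *Let $G$ be a directed acyclic graph with $K$ vertices, let $L\ge1$, and let $U=2^\ell$. The* lookup network *$(G,L,U)$ has $L$ tables at each vertex. Each table has $U$ cells, addressed by $\ell$-bit strings. Table $g$ is a* parent *of table $g'$, and $g'$ a* child *of $g$, if $G$ has an edge from the vertex of $g$ to the vertex of $g'$.*

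*The content of a cell of $g$ consists of one $\ell$-bit* share *for each child of $g$, and one* flag *bit. A* filling *$F$ assigns a content to every cell. Each table has one* active *cell, defined in topological order. Its address is the exclusive-or of the shares addressed to that table by the active cells of its parents, or zero if it has no parents. The* output *of $F$ is the exclusive-or of the flags of all active cells.*

**Definition 4** *A* reader *with $T$ rounds, $s$ bits and exposure $q$ starts from a fixed memory $M_0$. In round $t$, a fresh set $R_t$ is drawn that contains each cell independently with probability $q$. The reader computes $M_t\in\{0,1\}^s$ as an arbitrary randomized function of $t$, $M_{t-1}$, $R_t$ and the contents of the cells in $R_t$. Its answer is the first bit of $M_T$.*

**Theorem 5** *Let $G$ have $K$ vertices and in-degree at most $\Delta$, where $\Delta\ge1$. Set*

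$$\varphi=\frac{1}{10^4\Delta^2},\qquad q=\frac{\varphi^2}{4},\qquad L=\Big\lceil\frac3q\ln\frac K{q^2}\Big\rceil. \tag{4}$$

*Suppose that a reader with $T\le K$ rounds, $s$ bits and exposure $q$ gives the output of a uniformly random filling of $(G,L,U)$ with probability at least $0.65$. If $sT\le\varphi KU$, then $G$ has a set of at least $K/10$ vertices that contains no directed path with more than $T$ vertices.*

The proof is in Appendix A. The theorem resembles lower bounds for pointer chasing (Nisan & Wigderson 1993; Assadi, Chen, & Khanna 2019; Mao, Yang, & Zhang 2024). Those bounds use a partition of the input between parties. There is no such partition here, because every cell is exposed again and again, in the company of different cells each time.

Our setting is a form of the random-query model of Raz & Zhan (2020). Their time-space bound is in terms of the sensitivity of the function computed. The general bounded-error result of Dinur (2024) is in terms of its total influence. The output of a lookup network is determined by its $KL$ active cells, so in our application both quantities are far smaller than $s$, and these bounds are trivial. We take from that work the idea that a small memory cannot register whether a typical coordinate has been sampled. The new step is to control the *order* in which coordinates are registered.

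To apply Theorem 5 we need graphs in which every large set contains a long path. Such depth-robust graphs were introduced by Erdős, Graham, & Szemerédi (1975), and were used to enforce sequential work by Mahmoody, Moran, & Vadhan (2013). We use the following form.

**Lemma 6 (Alwen, Blocki, & Pietrzak 2018)** *For every fixed $\xi>0$ there are directed acyclic graphs on $K$ vertices, $K\geq 2$, with in-degree $O(\log K)$ and the following property. Whenever $e+d\le(1-\xi)K$, deleting any $e$ vertices leaves a directed path with at least $d$ vertices.*

**Corollary 7** *For every $K\ge100$ there is a directed acyclic graph $G_K$ on $K$ vertices, with in- and out-degree at most $\Delta=O(\log K)$, for which the following holds with the parameters (4) and any $U$. Every reader with $s\le\varphi U$ bits that gives the output of a random filling of $(G_K,L,U)$ with probability at least $0.65$ uses at least $K/20$ rounds.*

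*Proof.* Take the graph of Lemma 6 with $\xi=1/100$, and let $\Delta$ be $100$ times its maximum in-degree. At most $K/100$ vertices have out-degree above $\Delta$. Remove their outgoing edges to obtain $G_K$.

A set of at least $K/10$ vertices contains at least $0.09K$ vertices whose outgoing edges were kept. By Lemma 6, these contain a path with at least $K/20$ vertices. If $T<K/20$, then $sT\le\varphi KU$, and Theorem 5 gives a contradiction. $\square$

## 3 Analysis of Reinforcement-Learning Algorithms

Sections 3.1 and 3.2 prove the upper bounds of Theorem 2, and Section 3.3 proves the lower bound. Section 3.4 carries the result over to other criteria.

### 3.1 $\hat Q$-learning

Both of our algorithms take one uniformly random action in each episode, and group the episodes into *passes*. If $J$ passes are planned, each consists of $\lceil(2S/p)\ln(6S^2J)\rceil$ episodes. There are at most $2S^2$ possible transitions, and each occurs in an episode with probability at least $p/(2S)$. Hence, with probability at least $2/3$, every pass contains every possible transition. We work on this event. In both algorithms $\ln J=O(\Lambda)$, so a pass has $O(S\Lambda/p)$ episodes.

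Stored numbers are rounded down to multiples of $\eta=\varepsilon/(8H^2)$, and so occupy $O(\Lambda)$ bits. It is enough to achieve $\|Q-Q^*\|\le\varepsilon/(2H)$ in the supremum norm. The greedy policy $\pi$ then satisfies $Q^*(x,\pi(x))\le v^*(x)+\varepsilon/H$, and iterating this inequality gives $v^\pi\le v^*+\varepsilon$.

**Proposition 8** *$\hat Q$-learning with rounding uses $O(S\Lambda)$ bits and finds an $\varepsilon$-optimal policy in every MDP of $\mathcal M(S,H,p)$ within $O(H\Lambda)$ passes.*

*Proof.* Under rule (2), with targets rounded down, $Q$ never decreases and never exceeds $Q^*$. Let $e_j=\|Q-Q^*\|$ after $j$ passes. For each $(x,a)$, the next pass contains a transition that attains the maximum in Equation (1). Therefore $e_{j+1}\le\gamma e_j+\eta$, and $e_j\le\gamma^jH+\eta H$. This is at most $\varepsilon/(2H)$ for some $j=O(H\Lambda)$. $\square$

### 3.2 Learning With Part of a Model

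**Proposition 9** *If $s\ge CS\Lambda$ for a sufficiently large absolute constant $C$, an $s$-bit learner finds an $\varepsilon$-optimal policy in every acyclic MDP of $\mathcal M(S,H,p)$ within $O\big(\Lambda\max\{1,\min\{S/\sqrt s,\ S/(ps)\}\}\big)$ passes.*

*Proof.* Divide the states into consecutive blocks of size at most $B$. Treat one block in each pass, in increasing order, so that the values of lower states are already final. For a transition from the current block to a lower block, apply rule (2). For a transition within the current block, record the transition and its rounded cost, unless it is already recorded.

At the end of the pass, solve Equation (1) on the block, using the recorded transitions and the stored maxima. Round the solution and discard the records. The final table satisfies Equation (1) to within $2\eta$, so its error is at most $2\eta H\le\varepsilon/(2H)$.

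A state-action pair has at most $\min\{B,1/p\}$ possible successors in its own block. The memory used is therefore $O\big((S+B\min\{B,1/p\})\Lambda\big)$. Let $s'=s/(C\Lambda)$ and $B=\lfloor\max\{\sqrt{s'},\,ps'\}\rfloor$. Then $S\le s'$ and $B\min\{B,1/p\}\le s'$, so the memory used is at most $s$. The number of passes is $\lceil S/B\rceil$. $\square$

The better of these two algorithms gives the upper bound in (3).

### 3.3 A Lower Bound for All Learners

We now build an acyclic MDP whose optimal action at one state $x_0$ is the output of a lookup network. Encoding circuits as MDPs goes back to Papadimitriou & Tsitsiklis (1987). Here we need the number of cells to be much larger than the number of states. We achieve this by storing cells in transitions and splitting each address into a row part and a column part, a standard device in circuit synthesis (Lupanov 1958).

**Proposition 10** *Let $S,H,p,\varepsilon$ be as in Theorem 2, and let $s\ge S$. Every $s$-bit learner that finds an $\varepsilon$-optimal policy with probability at least $2/3$ in every acyclic MDP of $\mathcal M(S,H,p)$ uses at least $S\Phi/(p\,(\log_2S)^{O(1)})$ episodes.*

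*Proof.* Write $\lambda=\log_2S\ge3$, and let $N$ be the number of episodes. All our MDPs have two absorbing states, $\bot$ and $\top$. The cost is 1 in $\top$ and 0 elsewhere. States that the construction does not use lead to $\bot$.

*Step 1: a bound that does not involve memory.* Let the two actions at $x_0$ lead to two different states. One of these, chosen at random, moves to $\top$ with probability $p$ and to $\bot$ otherwise. The other moves to $\bot$. The right action at $x_0$ costs 0, and the wrong one costs $\gamma^2H\ge H/2$.

An episode shows the rare transition with probability at most $2p/S$. Coupling with the MDP in which that transition is absent shows that the learner succeeds with probability at most $1/2+2pN/S$. Thus $N\ge S/(12p)$.

Now put

$$K=\Big\lfloor\lambda^{-C_1}\min\Big\{H,\ \frac S{\sqrt s},\ \frac S{ps}\Big\}\Big\rfloor,$$

where $C_1$ is a sufficiently large absolute constant. If $K<100$, the bound just proved suffices. So assume $K\ge100$. Since $s\ge S$, we have $K\le S$ and $1/p\ge100\lambda^{C_1}$.

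Take $G_K,\Delta,\varphi,q,L$ from Corollary 7. Each of $\Delta$, $1/\varphi$, $1/q$ and $L$ is at most $\lambda^{O(1)}$, with exponents that do not depend on $C_1$.

*Step 2: gates.* An AND gate is a state whose two actions lead with certainty to its two inputs. An OR gate is a state that, under either action, moves to each of its two inputs with probability $1/2$. We also use *row states*, defined below, whose transition law is the same for both actions. A row state is regarded as the OR of its possible successors.

Regard $\top$ as true and $\bot$ as false. By induction from Equation (1), a false state has value 0. A true state from which every path is absorbed within $d$ steps has value at least $\gamma^dH$.

We represent a bit by two states, its *rails*, where rail $\beta$ is true exactly when the bit equals $\beta$. The rails of the exclusive-or of two bits can be formed with six gates.

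*Step 3: tables.* Let $n\le m\le S$ be powers of two with $n\le1/(4p)$, to be chosen in Step 4. Let $U=mn$, and write addresses as pairs $(i,j)$ with $i\le m$ and $j\le n$. A cell has at most $w=\Delta L\log_2U+1\le\lambda^{O(1)}$ bits.

Given a filling $F$ of $(G_K,L,U)$, construct the following for each table $g$, in topological order.

1. Form the rails of the bits of the active address $(i_g,j_g)$ from the rails of the parents' shares, using balanced trees of exclusive-ors.

2. Using AND gates, form states $I_{g,i}$ for $i\le m$ and $J_{g,j}$ for $j\le n$. These are true exactly when $i=i_g$ and $j=j_g$, respectively.

3. For each $i\le m$, each bit position $b$ and each $\beta\in\{0,1\}$, add a row state $Z_{g,i,b,\beta}$, whose successor is generated as follows. Toss $n$ independent coins, one for each column $j$, each showing heads with probability $2p$. If there are no heads, move to $\bot$. Otherwise choose $j$ uniformly among the heads. Move to $J_{g,j}$ if bit $b$ of cell $(i,j)$ of $g$ equals $\beta$, and to $\bot$ if it does not.

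4. For each $b$ and $\beta$, form
$$\bigvee_{i\le m}\big(I_{g,i}\wedge Z_{g,i,b,\beta}\big) \tag{5}$$
with $m$ AND gates and a complete binary tree of OR gates. Extend the tree upward by a chain of OR gates whose second input is $\bot$, until it has $\lceil\lambda\rceil$ levels of OR gates. Only the top gate is used as an input elsewhere.

The state $Z_{g,i,b,\beta}$ is true exactly when bit $b$ of cell $(i,j_g)$ equals $\beta$. Hence (5) is rail $\beta$ of bit $b$ of the active cell of $g$, and the construction can continue.

Finally, form the rails of the output. Add a state $x_0$ at which action $\beta$ leads to rail $1-\beta$ of the output.

A row state chooses each column with probability at least $2p(1-2p)^{n-1}\ge p$, and moves to $\bot$ with probability at least $(1-2p)^n\ge1/2$. So all possible transitions have probability at least $p$. The MDP is acyclic under a numbering of the states that does not depend on $F$. Only the transitions out of row states depend on $F$.

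*Step 4: parameters.* Each table uses at most $m\lambda^{O(1)}$ states. The whole construction therefore has at most $Km\lambda^{C_0}$ states, where $C_0$ is an absolute constant independent of $C_1$.

Let $m$ be the largest power of two that is at most $S/(K\lambda^{C_0})$. Let $n$ be the largest power of two that is at most $\min\{m,1/(4p)\}$. The construction then fits in $S$ states. For $C_1$ large enough,

$$U\ \ge\ \min\Big\{\frac{S^2}{4K^2\lambda^{2C_0}},\ \frac{S}{16pK\lambda^{C_0}}\Big\}\ \ge\ \frac{s\,\lambda^{C_1-C_0}}{16}\ \ge\ \frac s\varphi .$$

Each vertex of $G_K$ adds $O(\lambda)$ to the length of a path. Every path is therefore absorbed within $O(K\lambda)\le H/2$ steps. At $x_0$, the action equal to the output has cost 0, and the other action has cost at least $\gamma^{H/2}H\ge H/2$. Thus an $\varepsilon$-optimal policy reveals the output of $F$.

*Step 5: the learner cannot steer to a row state.* Fix a row state. It can be entered only from its AND gate, and that gate only along one path of $\lceil\lambda\rceil$ OR gates. From the gate at level $d$ of this path, the AND gate is reached with probability $2^{-d}$.

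An episode that visits the row state must start in it, start in its AND gate, start at a lower gate of the path, or pass through the top gate. Whatever the learner does, the probability of a visit is therefore at most

$$\frac2S+\frac1S\sum_{d\ge1}2^{-d}+2^{-\lceil\lambda\rceil}\le\frac4S.$$

No episode visits a row state twice.

Let $\nu=\lfloor q/(4wp)\rfloor$ and $E=\lfloor\nu S/8\rfloor$. For $C_1$ large enough, $\nu\ge100\lambda$. In $E$ consecutive episodes, the number of visits to a given row state is stochastically dominated by a binomial variable of mean at most $\nu/2$. By the Chernoff bound, it exceeds $\nu$ with probability at most $e^{-\nu/6}$.

*Step 6: simulation by a reader.* In one round, a reader can generate $\nu$ independent transitions from every row state, as follows.

These transitions involve at most $2w\nu$ coins belonging to any one cell $z$. The probability $q_z$ that at least one of these coins shows heads is at most $4w\nu p\le q$. If $z\notin R_t$, set all its coins to tails. If $z\in R_t$, then with probability $q_z/q$ draw its coins conditionally on there being a head, and otherwise set them all to tails. The coins so obtained are independent and have the right law. Only cells with a head need to be inspected, and all such cells lie in $R_t$.

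In each round, the reader runs the learner for $E$ episodes. It uses these transitions at row states and generates all other transitions itself. It carries the learner's $s$ bits to the next round. If the transitions for some row state run out, it continues arbitrarily. Its answer is the action that the learner finally chooses at $x_0$.

Suppose that $N\le KE/40$. Then the reader uses $\lceil N/E\rceil<K/20$ rounds. It runs out of transitions with probability at most $S^2e^{-\nu/6}\le0.01$, so it is correct with probability at least $2/3-0.01>0.65$. Since $s\le\varphi U$, this contradicts Corollary 7. Hence

$$N>\frac{KE}{40}\ge\frac{S\,\Phi}{p\,\lambda^{O(1)}}.\qquad\square$$

A lower bound for acyclic MDPs is also a lower bound for the whole class. Propositions 8, 9 and 10 therefore prove Theorem 2.

The lower bound holds even if the learner knows the costs in advance and is asked only for the action at $x_0$. It does rely on the starting states being random. A learner that can choose its starting states may sample an acyclic MDP in increasing order of states, and then needs no model.

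### 3.4 Other Criteria

In the generalized MDPs of Szepesvári & Littman (1999), the maximum in Equation (1) is replaced by a non-expansion $\bigoplus^{(x,a)}$. The trade-off holds for every such criterion that is sufficiently averse to risk.

**Corollary 11** *Suppose that, throughout $\mathcal M(S,H,p)$ and for all functions $f$,*

$$\max_{y:\Pr(y|x,a)>0}f(y)-\tfrac18\ \le\ {\textstyle\bigoplus^{(x,a)}}f\ \le\ \max_{y:\Pr(y|x,a)>0}f(y).$$

*Then the bounds of Theorem 2, with $\Lambda$ evaluated at $\varepsilon=H/8$, hold for finding an $H/4$-optimal policy under $\bigoplus$.*

*Proof.* The worst-case operators are monotone, and adding a constant to their argument adds $\gamma$ times that constant to their value. Iterating the two inequalities therefore shows that the value of each policy under $\bigoplus$ lies between $v^\pi-H/8$ and $v^\pi$. The same holds for the optimal values.

Consequently, an $H/8$-optimal policy for the worst case is $H/4$-optimal for $\bigoplus$. Conversely, an $H/4$-optimal policy for $\bigoplus$ is $3H/8$-optimal for the worst case. $\square$

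Examples include conditional value-at-risk with tail mass at most $p$, entropic risk with coefficient at least $8\ln(1/p)$, and robustness to a Kullback-Leibler ball of radius at least $\ln(1/p)$.

For the expected-cost criterion we obtain the price of learning to avoid all cost.

**Corollary 12** *Fix any discount factor in $(0,1)$. Consider the acyclic MDPs whose possible transitions have probability at least $p$, and in which some policy has expected cost zero from state $S$. The number of episodes that an $s$-bit learner needs to find such a policy, with probability at least $2/3$, satisfies (3) with $H=2S$ and $\varepsilon=1/4$, under the same assumptions on $S$, $p$ and $s$.*

*Proof.* For the upper bound, replace every positive cost by 1, and use the worst-case criterion with discount factor $1-1/(2S)$. A policy with zero expected cost then has worst-case cost zero. Any other policy can incur a cost within $S$ steps, so its worst-case cost is at least $1/2$. Hence a $1/4$-optimal policy has zero expected cost.

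For the lower bound, use the MDPs of Proposition 10 with $H=2S$, giving $x_0$ the number $S$. From a false state, the decision maker can avoid $\top$ forever. From a true state, every policy reaches $\top$ with positive probability. A zero-cost policy must therefore choose the right action at $x_0$. $\square$

The expected cost of the wrong action can be exponentially small in these MDPs. Corollary 12 is thus consistent with the results on additive accuracy cited in Section 1.

## 4 Conclusions

Under the worst-case criterion, model-free and model-based learning converge under the same conditions, but they need different amounts of experience. For acyclic problems with random starting states, Theorem 2 gives the amount, up to logarithmic factors, for every memory size from a Q table to a full model. The factor of $H$ that $\hat Q$-learning spends waiting for transitions to recur cannot be removed by any change of update rule. It can be reduced only by adding memory, and storing the model one block at a time is an optimal use of that memory.

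For cyclic problems, the theorem is tight when $\Phi=H$, and the lower bound is also attained when the whole model fits in memory. Between these ranges the lower bound still holds, but Proposition 9 uses the ordering of the states, and we do not know the correct rate. We also leave open the corresponding question for cyclic problems in which the learner may choose its starting states.

## A Proof of the Lookup Theorem

This section proves Theorem 5. We measure the *attention* that the reader pays to each cell in each round, and call a cell *noticed* once its accumulated attention passes a threshold. The total attention in a round is at most $s$ (Section A.1). Until a cell is noticed, it can be hidden from the reader with little effect (Section A.2). A correct reader must notice many active cells, and it rarely notices an active cell as early as the active cell of a parent (Section A.3). The times of noticing therefore increase along most edges of $G$.

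For distributions on a finite set, let

$$h^2(P,P')=\tfrac12\sum_\omega\big(\sqrt{P(\omega)}-\sqrt{P'(\omega)}\big)^2=1-\sum_\omega\sqrt{P(\omega)P'(\omega)}.$$

We use the following standard facts. The Hellinger distance $h$ is a metric, and it does not increase when the same function is applied to both variables. Its square is jointly convex. Total variation distance is at most $\sqrt2\,h$, and Kullback-Leibler divergence, in nats, is at least $2h^2$. The passage from mutual information to Hellinger distance follows Bar-Yossef *et al.* (2004).

### A.1 Attention

Order the tables so that parents precede children. Fix a filling $F$, a round $t$ and a value of $M_{t-1}$, and write $M=M_t$ and $R=R_t$. Let $R_g$ be the part of $R$ in table $g$, and let $R_{>g}$ be the part in later tables. Put $W_g=(M,R_{>g})$. The attention paid to a cell $z$ of table $g$ is

$$\mu(z)=q\,h^2\big(\mathrm{law}(W_g\mid z\in R),\ \mathrm{law}(W_g\mid z\notin R)\big).$$

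Thus $0\le\mu(z)\le q$. By convexity,

$$h^2\big(\mathrm{law}(W_g),\ \mathrm{law}(W_g\mid z\notin R)\big)\le\mu(z). \tag{6}$$

**Lemma 13** *$\sum_z\mu(z)\le s$.*

*Proof.* Let $z$ be a cell of $g$. Let $P_1$ and $P_0$ be the two conditional laws in the definition of $\mu(z)$, and let $P=qP_1+(1-q)P_0$. The Cauchy-Schwarz and triangle inequalities give

$$I(1_{z\in R};W_g)\ \ge\ 2q\,h^2(P_1,P)+2(1-q)\,h^2(P_0,P)\ \ge\ 2q(1-q)\,h^2(P_1,P_0)\ \ge\ \mu(z).$$

The indicators $1_{z\in R}$ are independent, so

$$\sum_{z\in g}I(1_{z\in R};W_g)\le I(R_g;W_g)=I(R_g;M\mid R_{>g}).$$

By the chain rule, the right-hand sides sum over $g$ to $I(R;M)\le s\ln2$. $\square$

The next lemma is the reason for including $R_{>g}$ in $W_g$, and for having many tables at each vertex. Hiding a cell may alter the attention paid to one later cell by about as much as the attention paid to the hidden cell. On average over many later cells, the effect is smaller by a factor of order $q$.

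For a cell $z'$ in a later table than $z$, let $\mu^{-z}(z')$ be defined like $\mu(z')$, but with both laws also conditioned on $z\notin R$. This quantity does not depend on the content of $z$.

**Lemma 14** *Let $z_1,\dots,z_L$ be distinct cells in tables later than that of $z$. Then*

$$\frac1L\sum_{l=1}^L\Big(\sqrt{\mu(z_l)}-\sqrt{\mu^{-z}(z_l)}\Big)^2\ \le\ 8q\,\mu(z)+2e^{-qL/3}.$$

*Proof.* Let $g$ be the table of $z$. Let $P=\mathrm{law}(W_g)$ and $P'=\mathrm{law}(W_g\mid z\notin R)$, and put $D=\frac12(\sqrt P-\sqrt{P'})^2$. In the sums below, $D$ is summed over the values of $W_g$. By (6), $\sum D\le\mu(z)$.

The event $\{z_l\in R\}$ is determined by $W_g$, and has probability $q$ under both $P$ and $P'$. Hence

$$h^2\big(P(\cdot\mid z_l\in R),\,P'(\cdot\mid z_l\in R)\big)=\frac1q\sum D\,1_{z_l\in R},$$

$$h^2\big(P(\cdot\mid z_l\notin R),\,P'(\cdot\mid z_l\notin R)\big)\le\frac{\mu(z)}{1-q}.$$

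If $g'$ is the table of $z_l$, then $W_{g'}$ is a function of $W_g$. The triangle inequality therefore gives

$$\Big(\sqrt{\mu(z_l)}-\sqrt{\mu^{-z}(z_l)}\Big)^2\le2\sum D\,1_{z_l\in R}+4q\,\mu(z). \tag{7}$$

Let $Y$ be the number of indices $l$ with $z_l\in R$. Under both laws, $Y$ is binomial with mean $qL$, and exceeds $2qL$ with probability at most $e^{-qL/3}$. Since $D\le(P+P')/2$,

$$\sum D\,Y\le2qL\,\mu(z)+Le^{-qL/3}.$$

Averaging (7) over $l$ completes the proof. $\square$

### A.2 Hiding a Cell

A *run* is a sequence $(M_0,\dots,M_T)$. For a filling and a run, let $\mu_t(z)$ be the attention paid to $z$ in round $t$, evaluated at $M_{t-1}$. Define

$$A_t(z)=\sum_{r\le t}\mu_r(z),\qquad\tau(z)=\min\{t\le T:A_t(z)>q\},\qquad\sigma(z)=\min\{\tau(z),T\},$$

where the minimum of the empty set is $\infty$. We say that $z$ is *noticed* if $\tau(z)\le T$. These quantities are defined for every run, whatever its probability. For a fixed filling, $\sigma(z)$ is a stopping time, and

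$$A_{\sigma(z)}(z)\le2q. \tag{8}$$

The *$z$-hidden run* is the run obtained by deleting $z$ from every $R_t$. Its law does not depend on the content of $z$. The following lemma is an elementary instance of the use of Hellinger processes (Jacod & Shiryaev 2003).

**Lemma 15** *Fix a filling and a cell $z$. Let $f$ be a function of $(M_0,\dots,M_{\sigma(z)})$ with values in $[0,1]$. The expectations of $f$ for the true run and for the $z$-hidden run differ by at most $\varphi$.*

*Proof.* Let $P_t$ and $P'_t$ be the transition kernels of the two runs, and let

$$k_t=h^2\big(P_t(\cdot|M_{t-1}),\,P'_t(\cdot|M_{t-1})\big).$$

By (6), $k_t\le\mu_t(z)<1$. Hence $\sqrt{P_tP'_t}/(1-k_t)$ is also a transition kernel.

Sum, over all stopped runs, the geometric mean of their two probabilities. The result is the expectation of $\prod_{t\le\sigma(z)}(1-k_t)$ under the new kernels. By (8), this product is at least $1-2q$ on every run. The two stopped runs are therefore at squared Hellinger distance at most $2q$, and at total variation distance at most $2\sqrt q=\varphi$. $\square$

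We will also need Lemma 14 summed over rounds. By (4), (8) and $T\le K$, for every filling, every run and every $t\le\sigma(z)$,

$$\frac1L\sum_{l=1}^L\sum_{r\le t}\Big(\sqrt{\mu_r(z_l)}-\sqrt{\mu_r^{-z}(z_l)}\Big)^2\ \le\ 16q^2+2Te^{-qL/3}\ \le\ 18q^2. \tag{9}$$

### A.3 The Order in Which Cells Are Noticed

From now on the filling is uniformly random. Write $\tau_g$ for the value of $\tau$ at the active cell of table $g$.

The address of the active cell $z$ of $g$ depends only on earlier tables. We may therefore split the filling into the content $\omega$ of $z$ and the remainder $F^-$. Given $F^-$, the cell $z$ is fixed and $\omega$ is uniform.

**Lemma 16** *For every table $g$, $\Pr(\tau_g\le T)\ge0.15-\varphi$.*

*Proof.* Consider the event that the active cell $z$ of $g$ is noticed or the answer is wrong. For a fixed filling, this event is determined by the run stopped at $\sigma(z)$.

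Given $F^-$, the answer in the $z$-hidden run is independent of $\omega$. Changing the flag in $\omega$ changes the output, so this answer is wrong with probability $1/2$. By Lemma 15, the event has probability at least $1/2-\varphi$ in the true run. In the true run, the answer is wrong with probability at most $0.35$. $\square$

For a vertex $v$, let $\Psi_v$ be the expectation, in the true run, of the sum of $A_T(z')$ over all cells $z'$ of the tables at $v$. By Lemma 13,

$$\sum_v\Psi_v\le sT. \tag{10}$$

**Lemma 17** *Let $g_1,\dots,g_L$ be the tables at $v$, and let $g$ be one of their parents. Then*

$$\frac1L\sum_{l=1}^L\Pr\big(\tau_{g_l}\le\min\{\tau_g,T\}\big)\ \le\ \varphi+\sqrt{2\Psi_v/U+4\varphi}.$$

*Proof.* Let $z$ be the active cell of $g$. Draw $F^-$, then a $z$-hidden run, and then two independent uniform contents $\omega$ and $\omega'$ for $z$. The symbol $\mathrm E$ refers to this experiment.

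A superscript $\omega$ means that a quantity is computed along this run for the filling $(F^-,\omega)$. Write $\sigma^\omega$ for $\sigma^\omega(z)$, and let $z_l^\omega$ be the active cell of $g_l$. Define

$$b(\omega)=\frac1L\sum_{l=1}^L1\big\{A^\omega_{\sigma^\omega}(z^\omega_l)>q\big\}.$$

By Lemma 15, the left-hand side of the claimed inequality is at most $\varphi+\mathrm E\,b(\omega)$.

First, given $F^-$, each $z_l^\omega$ is uniformly distributed over the cells of $g_l$. Indeed, its address is the exclusive-or of the share for $g_l$ in $\omega$ with shares found in the active cells of other tables that precede $g_l$. The addresses of those cells do not depend on the share for $g_l$.

Next we compare the two fillings. Suppose that $\sigma^\omega\le\sigma^{\omega'}$. Apply (9) with $t=\sigma^\omega$ and the cells $z^\omega_1,\dots,z^\omega_L$, once for $(F^-,\omega)$ and once for $(F^-,\omega')$. The quantities $\mu_r^{-z}$ are the same for both fillings. The inequality $(a_1+a_2+a_3)^2\le3(a_1^2+a_2^2+a_3^2)$ then gives

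$$\frac1L\sum_lA^\omega_{\sigma^\omega}(z_l^\omega)\ \le\ \frac3L\sum_lA^{\omega'}_{\sigma^{\omega'}}(z_l^\omega)+108q^2 .$$

Since $qL\ge3$ and $108q\le\varphi$, it follows that

$$b(\omega)\,1\{\sigma^\omega\le\sigma^{\omega'}\}\ \le\ \min\Big\{1,\ \sum_lA^{\omega'}_{\sigma^{\omega'}}(z^\omega_l)\Big\}+\varphi.$$

On the right, $\omega$ enters only through the cells $z_l^\omega$, each of which is uniform in its table. By Jensen's inequality, the average over $\omega$ of the first term is at most

$$\Gamma=\min\Big\{1,\ \frac1U\sum_{z'\text{ at }v}A^{\omega'}_{\sigma^{\omega'}}(z')\Big\}.$$

Now $\Gamma$ is a function of the filling $(F^-,\omega')$, which is uniformly random, and of the run stopped at $\sigma^{\omega'}$. For the true run of that filling, its expectation is at most $\Psi_v/U$. A second use of Lemma 15 gives

$$\mathrm E\big[b(\omega)\,1\{\sigma^\omega\le\sigma^{\omega'}\}\big]\le\Psi_v/U+2\varphi. \tag{11}$$

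It remains to remove the indicator. Given $F^-$ and the run, the contents $\omega$ and $\omega'$ are independent and identically distributed. Using $b\le1$, then symmetry, and then Jensen's inequality, we obtain

$$\mathrm E\big[b(\omega)\,1\{\sigma^\omega\le\sigma^{\omega'}\}\big]\ \ge\ \mathrm E\big[b(\omega)b(\omega')\,1\{\sigma^\omega\le\sigma^{\omega'}\}\big]\ \ge\ \tfrac12\,\mathrm E\big[b(\omega)b(\omega')\big]\ \ge\ \tfrac12\big(\mathrm E\,b(\omega)\big)^2.$$

Together with (11), this proves the lemma. $\square$

We can now finish the argument. At each vertex $v$, choose one of its $L$ tables uniformly and independently of everything else. Let $\tau_v$ be the value of $\tau_g$ for the chosen table. Call $v$ *good* if $\tau_v\le T$ and $\tau_u<\tau_v$ for every edge $(u,v)$.

If $\tau_v\le T$ but $v$ is not good, then $\tau_v\le\min\{\tau_u,T\}$ for one of the at most $\Delta$ edges into $v$. By Lemmas 16 and 17, the expected number of good vertices is at least

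$$K(0.15-\varphi)-\Delta\sum_v\Big(\varphi+\sqrt{2\Psi_v/U+4\varphi}\Big).$$

By concavity, Inequality (10) and the assumption $sT\le\varphi KU$, the sum is at most $K(\varphi+\sqrt{6\varphi})$. The definition of $\varphi$ gives $\Delta(\varphi+\sqrt{6\varphi})<0.025$. The expected number of good vertices therefore exceeds $K/10$.

Fix an outcome with at least $K/10$ good vertices. Along any directed path of good vertices, the times $\tau_v$ increase strictly and lie in $\{1,\dots,T\}$. Such a path has at most $T$ vertices, which proves Theorem 5.

## References

Alwen, J.; Blocki, J.; and Pietrzak, K. 2018. Sustained space complexity. In *Advances in Cryptology (EUROCRYPT 2018)*. arXiv:1705.05313.

Assadi, S.; Chen, Y.; and Khanna, S. 2019. Polynomial pass lower bounds for graph streaming algorithms. In *Proceedings of the 51st ACM Symposium on Theory of Computing*, 265–276.

Azar, M. G.; Munos, R.; and Kappen, H. J. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91(3):325–349.

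Bar-Yossef, Z.; Jayram, T. S.; Kumar, R.; and Sivakumar, D. 2004. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences* 68(4):702–732.

Deng, Z.; Khan, S.; and Zou, S. 2025. Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model. In *Proceedings of AISTATS*. arXiv:2503.08934.

Dinur, I. 2024. Time-space lower bounds for bounded-error computation in the random-query model. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*. Also ECCC Report TR23-084.

Erdős, P.; Graham, R. L.; and Szemerédi, E. 1975. On sparse graphs with dense long paths. *Computers and Mathematics with Applications* 1:365–369.

Heger, M. 1994. Consideration of risk in reinforcement learning. In *Proceedings of the Eleventh International Conference on Machine Learning*, 105–111.

Jacod, J., and Shiryaev, A. N. 2003. *Limit Theorems for Stochastic Processes*. Second edition. Springer.

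Jin, Y.; Karmarkar, I.; Sidford, A.; and Wang, J. 2024. Truncated variance reduced value iteration. arXiv:2405.12952.

Kearns, M., and Singh, S. 1999. Finite-sample convergence rates for Q-learning and indirect algorithms. In *Advances in Neural Information Processing Systems 11*.

Lupanov, O. B. 1958. A method of circuit synthesis. *Izvestiya VUZ, Radiofizika* 1:120–140.

Mahmoody, M.; Moran, T.; and Vadhan, S. 2013. Publicly verifiable proofs of sequential work. In *Innovations in Theoretical Computer Science*.

Mao, X.; Yang, G.; and Zhang, J. 2024. Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. arXiv:2411.10996.

Moore, A. W., and Atkeson, C. G. 1993. Prioritized sweeping: Reinforcement learning with less data and less real time. *Machine Learning* 13:103–130.

Nisan, N., and Wigderson, A. 1993. Rounds in communication complexity revisited. *SIAM Journal on Computing* 22(1):211–219.

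Papadimitriou, C. H., and Tsitsiklis, J. N. 1987. The complexity of Markov decision processes. *Mathematics of Operations Research* 12(3):441–450.

Pinon, B.; Jungers, R.; and Delvenne, J.-C. 2023. Efficiency separation between RL methods: Model-free, model-based and goal-conditioned. arXiv:2309.16291.

Raz, R., and Zhan, W. 2020. The random-query model and the memory-bounded coupon collector. In *Innovations in Theoretical Computer Science*.

Sidford, A.; Wang, M.; Wu, X.; Yang, L. F.; and Ye, Y. 2018. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. In *Advances in Neural Information Processing Systems 31*.

Strehl, A. L.; Li, L.; Wiewiora, E.; Langford, J.; and Littman, M. L. 2006. PAC model-free reinforcement learning. In *Proceedings of the 23rd International Conference on Machine Learning*, 881–888.

Sun, W.; Jiang, N.; Krishnamurthy, A.; Agarwal, A.; and Langford, J. 2019. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. In *Conference on Learning Theory*. arXiv:1811.08540.

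Szepesvári, C., and Littman, M. L. 1999. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation* 11(8):2017–2060.

Tu, S., and Recht, B. 2019. The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint. In *Conference on Learning Theory*. arXiv:1812.03565.
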